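\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,times,natbib}

\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Mixing times of Gibbs samplers for crossed random effects models with arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papaspiliopoulos, Roberts and Zanella computed the mixing time of the Gibbs sampler for crossed random effects models with two factors and balanced levels. We extend their theorem to arbitrary designs and any number of factors. Their formula holds up to an explicit error as long as the imbalance of the design and the convergence time of the collapsed Gibbs sampler are not too large. The error vanishes under their assumptions, and its order cannot be improved. However large the imbalance, a matrix with one row per factor gives the exact asymptotics whenever collapsing brings an unbounded gain. For two factors we determine the mixing time up to universal constants on every design: in particular, it is at least one third of the balanced value and one third of the mixing time of the collapsed sampler. For three or more factors both lower bounds can fail by an arbitrarily large factor.
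\end{abstract}

\section{Introduction}

Crossed random effects models explain a response as a sum of contributions from $K\ge2$ categorical factors. We study the Gaussian model
\begin{align}\label{eq:model}
y_{i_1\cdots i_K}\sim N\left\{a^{(0)}+a^{(1)}_{i_1}+\dots+a^{(K)}_{i_K},\,(n_{i_1\cdots i_K}\tau_0)^{-1}\right\},\qquad i_k=1,\dots,I_k,
\end{align}
with independent priors $a^{(k)}_j\sim N(0,1/\tau_k)$, a flat prior on the global mean $a^{(0)}$, and known precisions. The array of counts $n_{i_1\cdots i_K}\ge0$ is the design. There are $N$ observations, $n^{(k)}_j$ of them on level $j$ of factor $k$, and $p=1+\sum_kI_k$ parameters. The design has balanced levels if $n^{(k)}_j=N/I_k$ for all $k$ and $j$.

The Gibbs sampler updates $a^{(0)},a^{(1)},\dots,a^{(K)}$ in turn, and the collapsed Gibbs sampler does the same with $a^{(0)}$ integrated out. Write $\rho$ and $\rho_c$ for their rates of convergence, $T=1/(1-\rho)$ and $T_c=1/(1-\rho_c)$ for their mixing times, and
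\[
g_k=\frac{N\tau_0}{I_k\tau_k},\qquad g=\max_kg_k .
\]
The main result of \citet{prz}, Theorem 4 in the numbering of their 2018 preprint, states that for $K=2$ and balanced levels
\begin{align}\label{eq:prz}
T=1+g,\qquad \rho_c=\frac{g_1}{1+g_1}\,\frac{g_2}{1+g_2}\,\rho_{aux},
\end{align}
where $\rho_{aux}$ is the rate of the two-component Gibbs sampler with target $n_{i_1i_2}/N$. For general $K$ they proved that $T=1+g$ when all cells have the same count, and that $T\ge1+g$ under balanced levels. They also found numerically that $1+g$ predicts $T$ very well on unbalanced data, to which their proofs do not apply.

Subsequent work is of three kinds. \citet{zr} and \citet{psz} analyse other parametrisations and samplers, again under balance. \citet{gho} and \citet{gz} relax balance for two factors with randomly missing cells, and obtain upper bounds for centred backfitting and for the collapsed sampler. Finally, \citet[Theorem 2]{gpz} and \citet[Theorem 3]{ppz} show that the normalised posterior precision has small eigenvalues on any design. These last two results are the closest to ours in generality, but they concern symmetric matrices. The rate $\rho$ is the spectral radius of a non-normal matrix, and we shall see that in general such estimates give no comparable lower bound on $T$.

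In this article the design is arbitrary and nonrandom. Our main result, Theorem \ref{th:main}, is a two-sided bound on $T$ for any $K$ which reduces to $T=1+g$ in the setting of \eqref{eq:prz}. It implies that
\begin{align}\label{eq:intro}
T=1+g+O\left\{g^{1-1/m}(\eta S)^{1/m}\right\}
\end{align}
as soon as $(1+\eta)S/g$ is below a constant. Here $\eta$ is an explicit index of imbalance, $S$ is a non-asymptotic version of $T_c$ that equals $T_c$ when $K=2$, and $m$ is the number of factors with $g_k$ close to $g$. The examples of Section \ref{sec:examples} show that the error in \eqref{eq:intro} has the right order. Theorem \ref{th:coarse} drops the condition on $\eta$ and gives the exact asymptotics of $T$ whenever $S=o(T)$. Theorem \ref{th:two} drops the condition on $S$ as well, and determines $T$ up to constants when at most two factors have many levels. Theorem \ref{th:three} shows that this is impossible in the same form for three such factors.

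The proofs start from an identity which takes the place of the multigrid decomposition of \citet{prz} and \citet{zr}. We keep their idea of separating factor averages from residuals. Without balance the two parts no longer evolve independently, but they interact only through a $K\times K$ matrix.

\section{Decompositions of the posterior distribution}

\subsection{Notation}

We assume that $I_k\ge2$ and that every level is observed. Vectors $x=(x_1,\dots,x_K)$ have one block of length $I_k$ for each factor. If a cell is drawn with probabilities $n_{i_1\cdots i_K}/N$, the entry of $x_k$ in position $i_k$ is a random variable, which we also call $x_k$. Its moments are denoted by $E_n$, $\var_n$ and $\cov_n$.

Let $1_k$ be the indicator vector of block $k$ and $u_k=1_k/I_k$. Let $W$ be the $(p-1)\times K$ matrix whose $k$-th column equals $n^{(k)}/N$ on block $k$ and zero elsewhere, so that $W^\top x=(E_nx_k)_{k\le K}$. Put $W_0=W-(u_1,\dots,u_K)$. The design has balanced levels if and only if $W_0=0$. We write $G=\diag(g_1,\dots,g_K)$, $\mathbf 1$ for the vector of $K$ ones, and $\Delta$ for the $K\times K$ matrix with ones on and below the diagonal and zeros above it. The spectral radius of a matrix $A$ is $\rho(A)$. For positive definite $Q$, $\|x\|_Q^2=x^*Qx$ and $\|A\|_Q$ is the induced norm.

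\subsection{Posterior precisions}

The posterior is Gaussian with precision $N\tau_0\hat Q$, where $\hat Q$ is the matrix of the quadratic form
\begin{align}\label{eq:Qhat}
E_n\Big(x_0+\sum_kx_k\Big)^2+\sum_k\frac{\|x_k\|^2}{I_kg_k}
=\big(x_0+\mathbf 1^\top W^\top x\big)^2+x^\top Qx
\end{align}
in $(x_0,x)$, and
\begin{align}\label{eq:Q}
x^\top Qx=\var_n\Big(\sum_kx_k\Big)+\sum_k\frac{\|x_k\|^2}{I_kg_k}.
\end{align}
Thus $N\tau_0Q$ is the marginal precision of $a^{(-0)}=(a^{(1)},\dots,a^{(K)})$. Write $Q=L+D+L^\top$, with $D=\diag(D_1,\dots,D_K)$ block diagonal and $L$ strictly block lower triangular. The $K\times K$ matrix
\[
C=W^\top Q^{-1}W
\]
is $N\tau_0$ times the posterior covariance of the weighted factor averages $\sum_jn^{(k)}_ja^{(k)}_j/N$.

\subsection{Factorisation and imbalance}

Let $s^{(k)}_j=n^{(k)}_j\tau_0/(n^{(k)}_j\tau_0+\tau_k)$ be the usual shrinkage coefficients, and $\bar s^{(k)}$ their average over $j$. We measure imbalance by
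\[
\eta_k=\frac{g_k}{\bar s^{(k)}}-g_k-1,\qquad \eta=\sum_k\eta_k .
\]

\begin{proposition}\label{prop:fact}
For every design the following hold.

(i) $L1_k=L^\top1_k=0$ and $Q1_k=D1_k=u_k/g_k$. Hence $C=G+W_0^\top Q^{-1}W_0$.

(ii) $W_0^\top D^{-1}W_0=\diag(\eta_1,\dots,\eta_K)$, and
\[
0\le\eta_k\le\chi_k:=\frac{N}{I_k^2}\sum_j\frac1{n^{(k)}_j}-1 .
\]
\end{proposition}

\begin{proof}
A constant has zero covariance with every random variable, so the first claim follows from \eqref{eq:Q}. The formula for $C$ follows from $Q^{-1}u_k=g_k1_k$ and $W_0^\top1_k=0$. In the same way $W^\top D^{-1}W=G+W_0^\top D^{-1}W_0$, and these matrices are diagonal.

Fix $k$ and put $\pi=n^{(k)}/N$. Then $D_k=\diag(\pi_j/s^{(k)}_j)-\pi\pi^\top$, and the Sherman--Morrison formula gives $\pi^\top D_k^{-1}\pi=\sigma/(1-\sigma)$ with $\sigma=\sum_j\pi_js^{(k)}_j$. Since $\pi_j(1-s^{(k)}_j)=s^{(k)}_j/(I_kg_k)$, we have $1-\sigma=\bar s^{(k)}/g_k$. Hence $\pi^\top D_k^{-1}\pi=g_k+\eta_k$, which proves the identity in (ii). It follows that $\eta_k$ is the maximum of $\{\sum_j(\pi_j-1/I_k)x_{kj}\}^2/x_k^\top D_kx_k$. By the Cauchy--Schwarz inequality the numerator is at most $\chi_k\var_n(x_k)$, and the denominator is at least $\var_n(x_k)$.
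\end{proof}

Part (i) says that the unweighted factor averages are independent of each other and of the residuals under the posterior. It reflects the invariance of the likelihood that is also used in Lemma 1 of \citet{gho}. By part (ii), $\eta=0$ exactly for balanced levels. Moreover $1+\chi_k$ is the ratio of the arithmetic to the harmonic mean of the counts $n^{(k)}_j$, so $\eta$ can stay bounded when the ratio of the largest to the smallest count does not.

\section{Gibbs samplers for inference}

A deterministic scan Gibbs sampler on a Gaussian target is a Gaussian autoregression, and its $L^2$ rate of convergence is the spectral radius of the autoregressive matrix \citep[Lemma 1 and Theorem 1]{rs}. That matrix is the block Gauss--Seidel matrix of the precision. It is a product of projections, one for each block, which are orthogonal in the inner product defined by the precision. Its spectrum is therefore invariant under cyclic shifts of the scan. After relabelling the factors, our results cover every order of update.

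For the collapsed sampler the autoregressive matrix is
\[
B_c=I-M_c^{-1}Q,\qquad M_c=D+L .
\]
For the Gibbs sampler, the part of $\hat Q$ that corresponds to $a^{(-0)}$ is $Q+W\mathbf 1\mathbf 1^\top W^\top$, and its block lower triangle, diagonal included, is $M=M_c+W\Delta W^\top$. Let $x$ be the deviation of $a^{(-0)}$ from its posterior mean. The expected deviations after one sweep solve
\[
x_0'=-\mathbf 1^\top W^\top x,\qquad
W\mathbf 1x_0'+Mx'+(Q+W\mathbf 1\mathbf 1^\top W^\top-M)x=0 .
\]
The old value of $a^{(0)}$ plays no role, and $x'=Bx$ with
\[
B=I-M^{-1}Q,\qquad M=M_c+W\Delta W^\top .
\]
Thus $\rho=\rho(B)$ and $\rho_c=\rho(B_c)$.

\section{Decomposition of the Gibbs sampler without balance}

\begin{theorem}\label{th:dec}
For every design the following hold.

(i) $(I-B)^{-1}=(I-B_c)^{-1}+Q^{-1}W\Delta W^\top$.

(ii) Let $w\neq-1$ be a complex number with $|1+w|\rho_c<1$. Then $1/(1+w)$ is an eigenvalue of $B$ if and only if
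\begin{align}\label{eq:secular}
\det\{\Delta^{-1}-wG-wR(w)\}=0,
\end{align}
where
\[
R(w)=W_0^\top X(w)Q^{-1}W_0,\qquad X(w)=I+w\sum_{t\ge1}(1+w)^{t-1}B_c^t .
\]

(iii) Under the stationary Gibbs sampler, the autocorrelations of the factor average $u_k^\top a^{(-0)}$ at lags $0,1,2,\dots$ add up to $1+g_k$.
\end{theorem}

\begin{proof}
Part (i) follows from $(I-B)^{-1}=Q^{-1}M$ and $(I-B_c)^{-1}=Q^{-1}M_c$.

For (ii), put $\lambda=1/(1+w)$, so that $|\lambda|>\rho_c$ and
\[
M(\lambda I-B)=M_c(\lambda I-B_c)-(1-\lambda)W\Delta W^\top .
\]
Since $M_c^{-1}=(I-B_c)Q^{-1}$, expanding the resolvent gives $(1-\lambda)(\lambda I-B_c)^{-1}M_c^{-1}=wX(w)Q^{-1}$. By Sylvester's determinant identity, $\lambda I-B$ is singular if and only if $\Delta^{-1}-wW^\top X(w)Q^{-1}W$ is. Proposition \ref{prop:fact} gives $M_c1_k=M_c^\top1_k=Q1_k=u_k/g_k$, hence $B_c1_k=0$ and $u_k^\top B_c=0$. Therefore $X(w)Q^{-1}u_k=g_k1_k$ and $u_k^\top X(w)Q^{-1}=g_k1_k^\top$, and so $W^\top X(w)Q^{-1}W=G+R(w)$.

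For (iii), the sum equals $u_k^\top(I-B)^{-1}Q^{-1}u_k/u_k^\top Q^{-1}u_k=g_k1_k^\top M1_k=1+g_k$.
\end{proof}

For balanced levels $R(w)=0$, and the roots of \eqref{eq:secular} are the numbers $1/g_k$. They correspond to the chain of factor averages in \citet{prz}. In general $R(w)$ is built from the autocovariances, under the collapsed sampler, of the differences between weighted and unweighted factor averages.

\section{Complexity analysis}

\subsection{The collapsed Gibbs sampler}

To control $R(w)$ we need a bound on all powers of $B_c$. Let $\theta$ be the smallest number such that
\begin{align}\label{eq:theta}
\|B_c^t\|_Q\le\theta^{\,t-1/2}\quad(t=1,2,\dots),\qquad\text{and put}\quad S=\frac1{1-\theta}.
\end{align}
The left side is the largest correlation between two linear functions of the stationary collapsed chain at lag $t$. The exponent is chosen so that $S=T_c$ for two factors. Define also
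\[
\kappa=\max_{x\ne0}\frac{x^\top Dx}{x^\top Qx},\qquad
\kappa_{aux}=\sup_x\frac{\sum_k\var_n(x_k)}{\var_n(\sum_kx_k)}\in[1,\infty],
\]
where the supremum is over vectors with positive numerator. The quantity $\kappa_{aux}$ depends on the design alone and measures how nearly the factors are confounded. The next result follows from standard arguments, which we give in the Appendix.

\begin{proposition}\label{prop:coll}
For every design, $T_c\le S$, $\kappa/2\le S\le2K^2\kappa$ and $\kappa\le\kappa_{aux}$. If $K=2$, then $S=T_c$ and
\[
\rho_{aux}\prod_{k=1}^2\min_js^{(k)}_j\le\rho_c\le\rho_{aux}\prod_{k=1}^2\max_js^{(k)}_j .
\]
\end{proposition}

For balanced levels the two bounds coincide and give the second formula in \eqref{eq:prz}.

\subsection{Complexity analysis for any number of factors}

The spectrum of a product of orthogonal projections approaches 1 only nontangentially \citep{dd}. We need an explicit form of this fact.

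\begin{lemma}\label{lem:stolz}
Let $\lambda$ be an eigenvalue of $B$ and $\mu=1/(1-\lambda)$. Then $2|\mu|\le(K+1)(2\re\mu-1)$ and $|1-\lambda|\le(K+1)(1-|\lambda|)$. In particular
\begin{align}\label{eq:sandwich}
\rho(Q^{-1}M)\le T\le(K+1)\,\rho(Q^{-1}M).
\end{align}
\end{lemma}

\begin{proof}
Choose $x$ with $Mx=\mu Qx$ and $x^*Qx=1$, and put $d_k^2=x_k^*M_{kk}x_k$. As $M$ is the block lower triangle of the positive definite matrix $Q+W\mathbf 1\mathbf 1^\top W^\top$, we have
\[
|\mu|\le\sum_{l\le k}d_kd_l\le\frac{K+1}2\sum_kd_k^2,\qquad
2\re\mu-1=\sum_kd_k^2+|\mathbf 1^\top W^\top x|^2 .
\]
This proves the first inequality. The second follows from $2\re\mu-1=(1-|\lambda|^2)/|1-\lambda|^2$, and together with $1-|\lambda|\le|1-\lambda|$ it gives \eqref{eq:sandwich}.
\end{proof}

The main theorem says that $T-1$ and $g$ lie on the same side of every threshold $b$ that is not too close to the numbers $g_k$.

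\begin{theorem}\label{th:main}
Consider any design with any number of factors. Let $b>\max(g/2,S-1)$ satisfy
\begin{align}\label{eq:cond}
\prod_{k=1}^K\Big|1-\frac{g_k}b\Big|>\frac{2(K+1)^2\,\eta S}{b}\cdot\frac{1+b}{1+b-S}.
\end{align}
If $b>g$, then $T<1+b$. If $b<g$, then $T>1+b$.
\end{theorem}

\begin{proof}
Let $\beta$ be the right side of \eqref{eq:cond}, and put
\begin{gather*}
\Omega=\{w:\ |1+w|\le1+1/b,\ |w|\le(K+1)/b\},\\
\Phi(w)=\Delta^{-1}-wG,\qquad \Pi(w)=\prod_k\min(1,|1-wg_k|).
\end{gather*}
The condition $b>S-1$ is equivalent to $\theta(1+1/b)<1$, so $R$ is analytic near $\Omega$. We first show that
\begin{align}\label{eq:claim}
\det\{\Phi(w)-\alpha wR(w)\}\ne0\quad\text{if } w\in\Omega,\ \Pi(w)>\beta,\ 0\le\alpha\le1 .
\end{align}
For $w\in\Omega$, \eqref{eq:theta} gives
\[
\|X(w)\|_Q\le1+\frac{(K+1)/b}{1-\theta(1+1/b)}=1+\frac{(K+1)S}{1+b-S}\le\frac{(K+1)(1+b)}{1+b-S}.
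\]
Let $\mathcal E=\diag(\eta_k^{1/2})$. By Proposition \ref{prop:fact}(ii), $D^{-1/2}W_0=O\mathcal E$ with $\|O\|\le1$. Hence $Q^{-1/2}W_0=Y\mathcal E$ with $\|Y\|^2\le\kappa\le2S$, and
\[
R(w)=\mathcal EZ\mathcal E,\qquad Z=Y^\top Q^{1/2}X(w)Q^{-1/2}Y,\qquad\|Z\|\le2S\|X(w)\|_Q .
\]
The matrix $\Phi(w)$ is bidiagonal, with diagonal entries $1-wg_k$ and subdiagonal entries $-1$. Its inverse is lower triangular with $(k,l)$ entry $\prod_{j=l}^k(1-wg_j)^{-1}$, of modulus at most $1/\Pi(w)$. So the Frobenius norm of $\mathcal E\Phi(w)^{-1}\mathcal E$ is at most $\eta/\Pi(w)$, and
\[
\rho\{w\Phi(w)^{-1}R(w)\}=\rho\{w\mathcal E\Phi(w)^{-1}\mathcal EZ\}\le\beta/\Pi(w)<1 .
\]
This proves \eqref{eq:claim}.

Let $b>g$ and suppose that $T\ge1+b$. Then $B$ has an eigenvalue $1/(1+w)$ with $|1+w|\le1+1/b$. Lemma \ref{lem:stolz} gives $|w|\le(K+1)(|1+w|-1)$, so $w\in\Omega$. Since $\re w\le1/b$, we have $|1-wg_k|\ge1-g_k/b>0$ for every $k$, and hence $\Pi(w)>\beta$. Now \eqref{eq:claim} contradicts Theorem \ref{th:dec}(ii).

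Let $b<g$, and consider the disc $|w-1/g|\le1/b-1/g$. It lies in $\{|w|\le1/b,\ \re w>0\}\subset\Omega$. Since $1/g_k\ge1/g$, no point of its boundary is closer to $1/g_k$ than $1/b$ is. On the boundary, therefore, $|1-wg_k|\ge|1-g_k/b|$. The latter number is less than 1 because $b>g/2$, so $\Pi(w)>\beta$ there. By \eqref{eq:claim} and the argument principle, the number of zeros of $\det\{\Phi(w)-\alpha wR(w)\}$ inside the disc does not depend on $\alpha$. For $\alpha=0$ the centre is a zero. Hence \eqref{eq:secular} has a root with $|w|<1/b$ and $\re w>0$, and $\rho>b/(1+b)$.
\end{proof}

For $K=2$ and balanced levels we have $\eta=0$, and $S=T_c<1+g$ by Proposition \ref{prop:coll}. Letting $b$ tend to $g$ from both sides gives $T=1+g$, so \eqref{eq:prz} is recovered in full. In general we obtain the precise form of \eqref{eq:intro}.

\begin{corollary}\label{cor:main}
Let $0<\gamma<1$. There are constants $c_1,c_2>0$, depending only on $K$ and $\gamma$, with the following property. If at most $m\le K$ of the numbers $g_k$ exceed $(1-\gamma)g$, and $(1+\eta)S\le c_1g$, then
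\[
|T-1-g|\le c_2\,g^{1-1/m}(\eta S)^{1/m}.
\]
\end{corollary}

\begin{proof}
Take $c_1\le1/4$. Then every $b\ge3g/4$ exceeds $\max(g/2,S-1)$ and makes the right side of \eqref{eq:cond} at most $4(K+1)^2\eta S/g$. Let $0<\epsilon\le\gamma/4$. Each of the intervals $[(1-\epsilon)g,g]$ and $[g,(1+\epsilon)g]$ contains a point $b$ at distance at least $\epsilon g/(2m)$ from all the $g_k$ that exceed $(1-\gamma)g$. Its distance from the other $g_k$ is at least $3\gamma g/4$. The left side of \eqref{eq:cond} is then at least $\{\epsilon/(3m)\}^m(\gamma/2)^K$. If $\eta>0$, take $\epsilon=c_2(\eta S/g)^{1/m}$, with $c_2$ large enough for \eqref{eq:cond} to hold and then $c_1$ small enough that $\epsilon\le\gamma/4$. If $\eta=0$, let $\epsilon\to0$.
\end{proof}

The choice $m=K$ is always allowed. In particular, for fixed $K$ we have $T/g\to1$ along any sequence of designs with $(1+\sum_k\chi_k)\kappa_{aux}=o(g)$. No assumption on randomness or sparsity is involved.

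When the imbalance is large, $g$ need no longer be the leading term. It is replaced by
\[
T^*=1+\max\big\{|z|^2/\re z:\ z\text{ is an eigenvalue of }\Delta C\big\},
\]
which equals $1+g$ for balanced levels.

\begin{theorem}\label{th:coarse}
Fix $K$. Along any sequence of designs and precisions for which $S/T\to0$ or $S/g\to0$, we have $T/T^*\to1$.
\end{theorem}

\begin{proof}
Put $c=\|C\|\ge g$ and $A_c=(I-B_c)^{-1}$. By \eqref{eq:theta}, $\|A_c\|_Q\le2S$. Theorem \ref{th:dec}(i) and \eqref{eq:sandwich} give
\begin{align}\label{eq:upper}
T\le(K+1)(2S+K\|C\|).
\end{align}
Thus either hypothesis implies $S/c\to0$, and so $c\to\infty$. It suffices to treat subsequences along which $C/c$ converges, say to $C_\infty$.

For $|z|>2S/c$, Theorem \ref{th:dec}(i) shows that $cz$ is an eigenvalue of $(I-B)^{-1}$ if and only if
\[
\det\{I-\Delta W^\top(czI-A_c)^{-1}Q^{-1}W\}=0 .
\]
Since $\|Q^{-1/2}W\|^2=c$, this determinant converges to $\det(I-\Delta C_\infty/z)$, uniformly on $|z|\ge\epsilon$ for every $\epsilon>0$. By Hurwitz's theorem, the spectrum of $(I-B)^{-1}/c$ converges in the Hausdorff distance to that of $\Delta C_\infty$, once the origin is added to both. The same is true of the spectrum of $\Delta C/c$.

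All these spectra lie in the cone $|z|\le(K+1)\re z$. For $(I-B)^{-1}$ this follows from Lemma \ref{lem:stolz}. The matrix $\Delta C$ is similar to $C^{1/2}\Delta C^{1/2}$, and $|v^*\Delta v|\le(K+1)\|v\|^2/2\le(K+1)\re v^*\Delta v$. The function $\varphi(z)=|z|^2/\re z$, with $\varphi(0)=0$, is continuous on the cone. For $\mu=1/(1-\lambda)$ as in Lemma \ref{lem:stolz}, the first inequality of that lemma gives
\[
\frac1{1-|\lambda|}=\frac{|\mu|(|\mu|+|\mu-1|)}{2\re\mu-1}=\varphi(\mu)+O(K^2).
\]
Hence $T/c$ and $T^*/c$ both converge to the maximum of $\varphi$ over the spectrum of $\Delta C_\infty$. This limit is positive because $\tr(\Delta C_\infty)\ge\tr(C_\infty)/2\ge1/2$.
\end{proof}

\subsection{Complexity analysis for two large factors}

We now allow the collapsed sampler to be slow, as it may be on a disconnected design. Put
\[
V=\tr(\Delta C)=\tfrac12(\tr C+\mathbf 1^\top C\mathbf 1).
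\]
Then $\|C\|/2\le V\le K\|C\|$, and Propositions \ref{prop:fact} and \ref{prop:coll} give $0\le V-\sum_kg_k\le(K+1)\eta S$.

\begin{theorem}\label{th:two}
(i) For every design with $K=2$,
\[
\frac13\max\Big(1+g,\ T_c,\ \frac{1+V}2\Big)\le T\le2\sqrt3\,(1+T_c+V).
\]
(ii) For any $K$, let $r$ be the number of parameters outside the two factors with the most levels, the global mean included. There is a constant $c$, depending only on $K$, such that for every design
\[
e^{-c\sqrt r}(S+V)\le T\le c\,(S+V).
\]
\end{theorem}

The proof is in the Appendix. For two factors it shows that no pattern of observations can rescue the Gibbs sampler when $g$ is large, and that collapsing never costs more than a factor of 3. If $\eta$ is bounded, $T$ is of order $g+T_c$. The restriction to two large factors is essential.

\begin{theorem}\label{th:three}
For every $K\ge3$ and every $\epsilon>0$ there are a design and precisions for which $T\le\epsilon\min(g,T_c)$.
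\end{theorem}

This is also proved in the Appendix. That blocking or collapsing can worsen the rate of a Gaussian Gibbs sampler is known from the examples of \citet{lwk} and \citet{rs}. Theorem \ref{th:three} shows that the loss is unbounded within model \eqref{eq:model}, and that the bound $T\ge1+g$ for balanced levels does not extend to all designs with any constant.

\section{Examples}\label{sec:examples}

\subsection{Proportional frequencies}

Suppose that the levels $i_1,\dots,i_K$ of a random cell are pairwise independent, with arbitrary marginal distributions. Then $L=0$, $B_c=0$ and $C=\diag(g_k+\eta_k)$. Since $\Delta C$ is triangular, Theorem \ref{th:dec}(i) gives the exact values
\[
T=1+\max_k(g_k+\eta_k)=\max_k\frac{g_k}{\bar s^{(k)}},\qquad T_c=1 .
\]
This extends the result of \citet{prz} for designs with equal cell counts.

\subsection{Sharpness of the error term}

Take two factors with two levels each, and a table of counts with $n_{12}=n_{21}$ and $n_{11}\ne n_{22}$. Then $\chi_1=\chi_2=\chi>0$. Suppose that the correlation $\varrho$ between $i_1$ and $i_2$ lies in $(-1,1)$. Let $\tau_0\to\infty$ with everything else fixed. Then $\eta\to2\chi$, $S\to1/(1-\varrho^2)$ and, uniformly for $w=O(1/g)$,
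\[
R(w)\to\frac{\chi}{1-\varrho^2}\begin{pmatrix}1&-\varrho\\-\varrho&1\end{pmatrix}.
\]
This follows by inverting $Q$ on the two contrasts between levels.

First let $g_2=g_1/2$, so that $m=1$. By Corollary \ref{cor:main}, $T=g+O(1)$. Write an eigenvalue of $B$ of largest modulus as $z/(1+z)$. Then \eqref{eq:claim} with $b=3g/4$ forces $z=g+O(1)$. Equation \eqref{eq:secular} reads
\[
(z-g_1-R_{11})(z-g_2-R_{22})=R_{12}(z+R_{21}),
\]
so $z-g=R_{11}+2R_{12}+o(1)$. Therefore
\[
T=1+g+(1/2-\varrho)\,\eta S+o(1).
\]
The error of order $\eta S$ is attained, with either sign. In particular the inequality $T\ge1+g$ can fail for two factors, so a constant is needed in Theorem \ref{th:two}(i).

Next let $\varrho<0$, and insert between these two factors $K-2$ further binary factors, balanced and independent of all the others. Take $g_1=\dots=g_K=g$, so that $m=K$, and put $z=g+\zeta g^{1-1/K}$. Multiply the $(k,l)$ entry of $z\Delta^{-1}-gI-R(1/z)$ by $g^{(l-k+1)/K-1}$. Locally uniformly in $\zeta$, the diagonal entries tend to $\zeta$, the subdiagonal entries to $-1$, the $(1,K)$ entry to $\varrho\chi/(1-\varrho^2)$, and all others to zero. The determinant tends to $\zeta^K-|\varrho|\chi/(1-\varrho^2)$. By Hurwitz's theorem and the inequality $T-1\ge|z|$, valid whenever $z/(1+z)$ is an eigenvalue of $B$,
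\[
\liminf_{\tau_0\to\infty}\frac{T-1-g}{g^{1-1/K}}\ge\Big(\frac{|\varrho|\chi}{1-\varrho^2}\Big)^{1/K}>0,
\]
while $\eta S$ stays bounded. Hence the exponent in Corollary \ref{cor:main} cannot be improved.

\section{Discussion}

The accuracy of the balanced formula on unbalanced data is explained by the speed of the collapsed sampler. For three models fitted to a dataset of lecture evaluations, \citet{prz} report values of $T-1-g$ equal to $2.8$, $0.2$ and $-24.5$, with $T_c$ equal to $7.8$, $4.8$ and $137.2$, while $g$ ranges from about $65$ to about $36700$. The largest $g_k$ is isolated in all three cases. The error follows $T_c$ and not $g$, as Corollary \ref{cor:main} with $m=1$ suggests, although we have not evaluated our bounds on these data.

Theorem \ref{th:three} is not a recommendation of the plain Gibbs sampler. By Theorem \ref{th:dec}(iii), on every design some factor average has autocorrelations that add up to $1+g$. The theorem shows instead that with three large factors the rate of convergence can be a misleading summary.

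We have taken the precisions to be known and have not optimised the constants. The best constant in Theorem \ref{th:two}(i) and the correct dependence on $r$ in Theorem \ref{th:two}(ii) remain to be found.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:coll}}

Gelfand's formula gives $\rho_c\le\theta$, and $\kappa\le\kappa_{aux}$ follows from \eqref{eq:Q}. Since $D=M_c+M_c^\top-Q$ and $M_c=Q\sum_{t\ge0}B_c^t$,
\[
x^\top Dx=\|x\|_Q^2+2\sum_{t\ge1}x^\top QB_c^tx\le\Big(1+\frac{2\theta^{1/2}}{1-\theta}\Big)\|x\|_Q^2\le2S\|x\|_Q^2 .
\]
The converse is the usual estimate for successive subspace corrections \citep{xu}. With $v=M_c^{-1}Qx$ we have $\|x\|_Q^2-\|B_cx\|_Q^2=\|v\|_D^2$, and
\[
\|x\|_Q^2=x^\top M_cv\le\sum_{l\le k}\|x_k\|_{D_k}\|v_l\|_{D_l}\le K\kappa^{1/2}\|x\|_Q\|v\|_D .
\]
So $\|B_c\|_Q^2\le1-1/(K^2\kappa)$. As $\theta\le\|B_c\|_Q$, this gives $S\le2K^2\kappa$.

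Let $K=2$. Then $B_c=P_2P_1$ for two $Q$-orthogonal projections, and, as in \citet{kw},
\[
\|B_c^t\|_Q^2=\|(P_1P_2P_1)^{2t-1}\|_Q=\rho_c^{2t-1}.
\]
Hence $\theta=\rho_c$. The nonzero eigenvalues of $B_c$ are those of $D_1^{-1}Q_{12}D_2^{-1}Q_{21}$, so
\begin{align}\label{eq:cancor}
\rho_c=\max_{x_1,x_2}\frac{\cov_n(x_1,x_2)^2}{\|x_1\|_{D_1}^2\|x_2\|_{D_2}^2},\qquad
T_c=\max_x\frac{\|x_1\|_{D_1}^2}{\|x\|_Q^2}.
\end{align}
Adding a constant to $x_k$ does not change the covariance. Moreover
\[
\|x_k\|_{D_k}^2=\var_n(x_k)+\sum_j\frac{n^{(k)}_j}N\Big(\frac1{s^{(k)}_j}-1\Big)x_{kj}^2,
\]
and the minimum of this expression over added constants lies between $\var_n(x_k)/\max_js^{(k)}_j$ and $\var_n(x_k)/\min_js^{(k)}_j$. The bounds on $\rho_c$ follow, because the rate $\rho_{aux}$ of a two-component Gibbs sampler is the squared maximal correlation of its components \citep{lwk}. \qed

\subsection*{Proof of Theorem \ref{th:two}}

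We need a lower bound on a spectral radius that does not depend on the dimension. Its last step is the Schur form argument of \citet{kahan}. The inequality for the symmetric part of the logarithm is of a type familiar for accretive matrices; see \citet{bks}.

\begin{lemma}\label{lem:log}
Let $A=H+J$ be a real matrix, with $H$ symmetric positive definite and $J$ skew-symmetric of rank at most $q$. Suppose that $|\im v^*Av|\le\beta\re v^*Av$ for all complex $v$. Then
\[
\rho(A)\ge\|H\|\exp\{-q^{1/2}(\beta+\beta^2/2)\}.
\]
\end{lemma}

\begin{proof}
The eigenvalues of $A$ have positive real part, so
\[
\log A=\int_0^\infty\{(1+s)^{-1}I-(sI+A)^{-1}\}\,ds .
\]
Put $H_s=sI+H$, $J_s=H_s^{-1/2}JH_s^{-1/2}$ and $N_s=J_s(I-J_s^2)^{-1}$. Then
\[
(sI+A)^{-1}=H_s^{-1/2}\{(I-J_s^2)^{-1}-N_s\}H_s^{-1/2}.
\]
Here $(I-J_s^2)^{-1}\preceq I$ is symmetric, and $N_s$ is skew-symmetric with $\|N_s\|\le1/2$. Hence the symmetric part of $\log A$ is at least $\log H$, and its skew-symmetric part is $\Sigma=\int_0^\infty H_s^{-1/2}N_sH_s^{-1/2}ds$.

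Let $O_s=H_s^{-1/2}H^{1/2}$ and $F_s=H_s^{-1}H^{1/2}$. From $J_s=O_sJ_0O_s$ and $N_s=J_s+J_sN_sJ_s$ we get
\[
\Sigma=\int_0^\infty F_sY_sF_s\,ds,\qquad Y_s=J_0+J_0O_sN_sO_sJ_0 .
\]
The hypothesis says that $\|J_0\|\le\beta$, so $\|Y_s\|\le\beta'=\beta+\beta^2/2$. Also $Y_s=PY_sP$, where $P$ is the orthogonal projection on the range of $J_0$, and $\int_0^\infty F_s^2\,ds=I$. The Cauchy--Schwarz inequality gives $\|\Sigma\|\le\beta'$, and the trace norm of $\Sigma$ is at most $\beta'\int_0^\infty\tr(PF_s^2)\,ds\le q\beta'$. Its Frobenius norm therefore satisfies $\|\Sigma\|_F\le q^{1/2}\beta'$.

In a suitable orthonormal complex basis, $\log A$ is a diagonal matrix plus a strictly upper triangular matrix $U$. The real parts of the diagonal entries are at most $\log\rho(A)$, and $\|U+U^*\|_F=\|U-U^*\|_F\le2\|\Sigma\|_F$. So the largest eigenvalue of the Hermitian part of $\log A$ is at most $\log\rho(A)+\|\Sigma\|_F$. It is also at least $\log\|H\|$.
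\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
We work in $\mathbb R^p$ and its complexification, with the inner product and norm defined by $\hat Q$. Shift the scan cyclically so that one of the two largest factors is updated last; for $K=2$ no shift is needed. Number the blocks $0,\dots,K$ in the order of update, and write $x=x_0+\dots+x_K$ for the decomposition into blocks. Let $\hat B$ be the autoregressive matrix. Its Gauss--Seidel form gives
\[
\langle v,(I-\hat B)^{-1}x\rangle=\sum_{l\le k}\langle v_k,x_l\rangle .
\]
The range of $\hat B$ lies in the orthogonal complement $\mathcal V$ of the last block. So $\mathcal V$ is invariant and contains all eigenvectors with nonzero eigenvalue. Let $A=H+J$ be the restriction of $(I-\hat B)^{-1}$ to $\mathcal V$, split into its symmetric and skew-symmetric parts. By Lemma \ref{lem:stolz}, $\rho(A)\le T\le(K+1)\rho(A)$.

For $x\in\mathcal V$ the terms with $k=K$ add up to $\langle v_K,x\rangle=0$, so
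\begin{align}\label{eq:form}
\langle v,Ax\rangle=\sum_{l\le k<K}\langle v_k,x_l\rangle\qquad(v,x\in\mathcal V).
\end{align}
The space $\mathcal V$ is parametrised by $x_0,\dots,x_{K-1}$. The form \eqref{eq:form} is symmetric on the subspace of codimension $r$ where all these blocks vanish except the one belonging to the other large factor. Hence $J$ has rank at most $2r$. With $x'=x_0+\dots+x_{K-1}$,
\[
\re\langle x,Ax\rangle=\frac12\Big(\|x'\|^2+\sum_{k<K}\|x_k\|^2\Big),\qquad
|\langle x,Ax\rangle|\le\frac{K+1}2\sum_{k<K}\|x_k\|^2,
\]
so Lemma \ref{lem:log} applies with $q=2r$ and $\beta=K+1$. Furthermore
\begin{align}\label{eq:h}
h:=\|H\|=\max_{x\in\mathbb R^p\setminus\{0\}}\frac{\|x'\|^2+\sum_{k<K}\|x_k\|^2}{2\|x\|^2}\ge1,
\end{align}
because the numerator does not involve $x_K$, and minimising the denominator over $x_K$ projects $x$ on $\mathcal V$.

We prove (ii). Since $\|x_K\|^2\le2\|x\|^2+2\|x'\|^2$, equation \eqref{eq:h} gives $\sum_k\|x_k\|^2\le6h\|x\|^2$. Drop the term of the global mean on the left and minimise the right side over the global mean. By \eqref{eq:Qhat} this yields $D+WW^\top\preceq6hQ$. Hence $\kappa\le6h$ and $\|C\|\le6h$, so $S+V\le(12K^2+6K)h$. Lemma \ref{lem:log} now gives the lower bound, since $r\ge1$. The upper bound is \eqref{eq:upper}.

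We prove (i). Here $r=1$. Regard $x_0$ as a scalar and write $\ell_k=E_nx_k$. Then \eqref{eq:form} becomes
\[
\langle x,Ax\rangle=|x_0|^2+x_0\bar\ell_1+|\ell_1|^2+x_1^*D_1x_1 .
\]
As $\sqrt3\,|\im z|-\re z\le2|z|$ for $z=x_0\bar\ell_1$, we may take $\beta=1/\sqrt3$. Since $\exp\{\sqrt2(1/\sqrt3+1/6)\}<3$, we obtain $h/3\le\rho(A)\le2h/\sqrt3$, and so $h/3\le T\le2\sqrt3\,h$.

It remains to estimate $h$. By \eqref{eq:h} it is the largest eigenvalue, relative to $\hat Q$, of the sum of the two nonnegative forms $x_0^2+x_0\ell_1+\ell_1^2$ and $x_1^\top D_1x_1$. By \eqref{eq:Qhat} and \eqref{eq:cancor}, the largest eigenvalue of the second is $T_c$. The first has rank two, and its trace is its expectation under $N(0,\hat Q^{-1})$. Under this law $(\ell_1,\ell_2)$ has covariance $C$, and $x_0+\ell_1+\ell_2$ is independent of it with variance 1. The trace is therefore $1+C_{11}+C_{12}+C_{22}=1+V$. Hence
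\[
\max\{T_c,(1+V)/2\}\le h\le1+T_c+V .
\]
Finally, the vectors that are constant on blocks with values $(-1,1,0)$ and $(1+g_2,0,-g_2)$ have Rayleigh quotients $1+g_1$ and $1+g_2$. So $h\ge1+g$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:three}}

We first construct matrices with the required spectra and then realise them by a design. Call a real square matrix $F$ admissible if $|\im v^*Fv|\le\frac12\re v^*Fv$ for all complex $v$.

\begin{lemma}\label{lem:matrix}
For every $\Lambda>0$ there are an integer $d$, an admissible $d\times d$ matrix $F$ and a positive definite $(d+1)\times(d+1)$ matrix $P$ such that
\[
P_{11}<1/\Lambda,\qquad\rho\{P^{-1}\diag(1,F)\}=1,\qquad\rho\{P^{-1}\diag(0,F)\}>\Lambda .
\]
\end{lemma}

\begin{proof}
Let
\[
\Gamma=\frac13\begin{pmatrix}0&0&0\\1&0&0\\-1&1&0\end{pmatrix},\qquad e=(1,1,1)^\top,\qquad f=(1,4/3,1)^\top .
\]
Then $(I+\Gamma)e=(I+\Gamma)^\top e=f$. The matrix $I+\Gamma$ is admissible, since its symmetric part is at least $\frac23I$ and its skew-symmetric part has norm $\sqrt3/6$. Let $e_j$ and $f_j$ be the $j$-th Kronecker powers of $e$ and $f$. Put $\alpha_j=e_j^\top f_j=(10/3)^j$ and $\Theta_j=f_jf_j^\top/\alpha_j$, and define
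\[
A_0=1,\qquad A_{j+1}=I_3\otimes A_j+\Gamma\otimes\Theta_j .
\]
By induction, $A_j$ is lower triangular with unit diagonal and $A_je_j=A_j^\top e_j=f_j$. It is also admissible. Indeed,
\[
A_{j+1}=I_3\otimes(A_j-\Theta_j)+(I+\Gamma)\otimes\Theta_j,
\]
the second term is admissible, and $v^*(A_j-\Theta_j)v=\tilde v^*A_j\tilde v$ for $\tilde v=v-e_jf_j^\top v/\alpha_j$.

We claim that $\rho(A_j-\Theta_j)\to\infty$. For $z\ne1$ put $\phi_j(z)=f_j^\top(zI-A_j)^{-1}f_j/\alpha_j$. By the matrix determinant lemma, $z$ is an eigenvalue of $A_j-\Theta_j$ if $\phi_j(z)=-1$. Expanding the resolvent of $A_{j+1}$ in powers of the nilpotent matrix $\Gamma$ gives
\[
\phi_0(z)=\frac1{z-1},\qquad\phi_{j+1}=\psi(\phi_j),\qquad
\psi(s)=\sum_{i=0}^2\frac{f^\top\Gamma^if}{\alpha_1}s^{i+1}=\frac{34s+5s^2+s^3}{30}.
\]
The equation $\psi(s)=-1$ has three distinct roots, one of which is $-1$ itself. The iterates of $\psi$ fix the origin and have derivatives $(17/15)^j$ there, so they are not a normal family on any disc centred at the origin. By Montel's theorem they cannot all omit the three roots on such a disc. Hence there are arbitrarily small $s\ne0$ that are mapped to $-1$ by all sufficiently high iterates of $\psi$. Taking $z=1+1/s$ proves the claim.

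Let $Y$ be a square matrix whose first column is $\alpha_j^{-1/2}e_j$ and whose other columns are a basis of the vectors orthogonal to $f_j$. Then $Y$ is invertible, $Y^\top A_jY=\diag(1,F)$ with $F$ admissible, and $Y^\top(A_j-\Theta_j)Y=\diag(0,F)$. With $P=Y^\top Y$ we have $P_{11}=(9/10)^j$, and the two matrices in the statement are similar to $A_j$ and $A_j-\Theta_j$. Take $j$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
Take $F$ and $P$ from Lemma \ref{lem:matrix} with $\Lambda=2(K+1)/\epsilon$, and let $H$ and $J$ be the symmetric and skew-symmetric parts of $F$. Admissibility gives $H/2+\mathrm iJ\succeq0$. So there are centred random vectors $X_1,X_2$ in $\mathbb R^d$ with
\[
E(X_1X_1^\top)=E(X_2X_2^\top)=H/2,\qquad E(X_2X_1^\top)=J .
\]
Put $X_3=-X_1-X_2$, and $X_k=0$ for $k>3$. Let $U_1$ be a random vector in $\mathbb R^d$ such that $(1,U_1)$ has second moment matrix $P/P_{11}$, and let $\gamma_1=1/P_{11}>\Lambda$. For $k\ge2$ put $U_k=0$ and $\gamma_k=1$.

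A parameter $\xi=(c_1,v,c_2,\dots,c_K)\in\mathbb R^{K+d}$ defines affine functions $\xi_k(u)=c_k+v^\top u$. Define matrices $\mathsf M$, $\mathsf M_c$ and $\mathsf P$ by
\begin{gather*}
\xi'^\top\mathsf M\xi=\sum_{l\le k}E\{\xi'_k(X_k)\xi_l(X_l)\},\qquad
\xi'^\top\mathsf M_c\xi=\sum_{l\le k}\cov\{\xi'_k(X_k),\xi_l(X_l)\},\\
\xi'^\top\mathsf P\xi=\sum_k\gamma_k^{-1}E\{\xi'_k(U_k)\xi_k(U_k)\}.
\end{gather*}
Since $\sum_{l\le k}E(X_kX_l^\top)=F$, we have $\mathsf M_c=\diag(0,F,0,\dots,0)$, and $\mathsf M$ is block lower triangular with diagonal blocks $\diag(1,F),1,\dots,1$. Also $\mathsf P=\diag(P,1,\dots,1)$. Hence
\begin{align}\label{eq:strict}
\rho(\mathsf P^{-1}\mathsf M)<2,\qquad\rho(\mathsf P^{-1}\mathsf M_c)>\Lambda .
\end{align}
These inequalities persist under small changes of the first two moments of $(X_1,X_2)$ and of the $U_k$, with $X_3,\dots,X_K$ defined as before. We may therefore assume that $(X_1,X_2)$ has support exactly $\mathcal G\times\mathcal G$ for a grid $\mathcal G=\delta\{-q,\dots,q\}^d$, that each $U_k$ has the same support as $X_k$, and that all probabilities are rational.

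Choose $I_k\ge2$ so that all the numbers $I_k\Pr(U_k=u)$ are integers, and attach the label $u$ to that many levels of factor $k$. Draw a cell by first drawing $(X_1,\dots,X_K)$ and then choosing, independently for each $k$, a uniform level among those labelled $X_k$. The cell probabilities are rational, so they equal $n_{i_1\cdots i_K}/N$ for some design. Put $\tau_k=N/(I_k\gamma_k)$, so that $g_k=\gamma_k\tau_0$, and let $\tau_0\to\infty$.

By \eqref{eq:Q}, $Q=Q_0+Q_1/\tau_0$ for fixed matrices, with $x^\top Q_0x=\var_n(\sum_kx_k)$ and $Q_1$ positive definite. If $Q_0x=0$, then each $x_k$ is a function of the label alone, and $x_1(u)+x_2(u')+x_3(-u-u')$ is constant on $\mathcal G\times\mathcal G$. Moving $u$ by one grid step changes $x_3$ in the same way as moving $u'$ by that step. So all increments of $x_1$ and $x_2$ in a given direction are equal, and $x_1,x_2,x_3$ are affine with a common slope. Conversely, such vectors are annihilated by $Q_0$. The null space of $Q_0$ is thus the range of the injective map $Z$ that evaluates the functions $\xi_k$ at the labels.

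By construction $Z^\top Q_1Z=\mathsf P$. As $\tau_0\to\infty$, the matrices $M$ and $M_c$ converge, with $Z^\top MZ\to\mathsf M$ and $Z^\top M_cZ\to\mathsf M_c$. Diagonalising $Q_0$ and $Q_1$ simultaneously shows that $(\tau_0Q)^{-1}\to Z\mathsf P^{-1}Z^\top$. Consequently
\[
\rho(Q^{-1}M)/\tau_0\to\rho(\mathsf P^{-1}\mathsf M),\qquad\rho(Q^{-1}M_c)/\tau_0\to\rho(\mathsf P^{-1}\mathsf M_c).
\]
For large $\tau_0$, \eqref{eq:sandwich} and \eqref{eq:strict} give $T\le2(K+1)\tau_0=\epsilon\Lambda\tau_0$, whereas $T_c\ge\rho(Q^{-1}M_c)\ge\Lambda\tau_0$ and $g\ge\Lambda\tau_0$.
\end{proof}

\end{document}
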